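# A short proof that cautious suboptimization converges: From one batch of data to optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eising and Cortés minimize an unknown, linearly parameterized function by alternating noisy measurements with local minimization of a worst-case upper bound. Their main theorem says that the expected uncertainty in each function value decreases to zero, provided the noise is drawn independently and uniformly from its bounding ellipsoid and the regressors have full row rank with singular values bounded away from zero. We prove this from one linear inequality and one volume comparison. The proof needs no covering of the parameter space and no upper bound on the regressors, and it gives an explicit rate. Under the strict convexity assumption of the method, we deduce that the iterates converge almost surely to the true minimizer whenever one exists.

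## I. Introduction

Measurements with bounded noise determine a set of possible parameters for an unknown function. Maximizing over this set gives a guaranteed upper bound on the function. The online method of Eising and Cortés [1] minimizes that bound near the current point, measures again, and repeats. Whether it reaches the true optimum depends on whether the gap between the guaranteed upper and lower bounds closes. The main theorem of [1], Theorem IV.3, asserts that it does so in expectation under uniform noise and uniform excitation. Our purpose is to give a short proof.

*Literature review:* The results of [1] are stated without proofs. The extended version [2] treats vector-valued functions and shows that the set of consistent parameters shrinks. The underlying mechanism, that noise near the boundary of its bounding set rules out wrong parameters, is classical in set-membership identification. Bai, Cho, and Tempo [3] prove almost sure convergence for tight noise bounds and persistently exciting regressors. Lu, Cannon, and Koksal-Rivet [4] extend this to a control setting with polytopic noise bounds.

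The difficulty is to rule out a continuum of parameters at once. Excluding each fixed wrong parameter almost surely is not enough. For instance, a unit segment in the plane that leaves the true parameter in a uniformly random direction misses every other fixed point almost surely. Hespanhol and Aswani [5] address this by compactification and a finite subcover. The closest quantitative results are those of Li et al. [6] and Xu and Li [7]. They place a net on the sphere of error directions, pass from net points to their neighbors using an upper bound on the regressors, and take a union bound. They also use time blocks and stopping times, to handle a weaker form of excitation than the one assumed here.

*Statement of contributions:* We bound the linear functional of the parameter that we want to know, instead of excluding parameters. Writing this functional as a combination of the regressors gives one inequality that holds for all consistent parameters simultaneously. This removes the net, the approximation step, the union bound, and the upper bound on the regressors. The last point matters because [1] assumes no such bound. The whole argument is Lemma III.2 and the proof of Theorem IV.2, and it uses no result of [1] or [2]. Our comparison of methods is with [6], [7]: we did not have access to the full convergence proofs in [2]–[5].

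Both ingredients are standard. Bounding a functional over the consistent set by a linear estimator is a basic device of set-membership estimation [8]. Shrinking a convex body toward a minimizer is the usual volume argument for cutting-plane methods [9, Sec. 2.1]. Our contribution is to observe that together they suffice.

For completeness, we also give the routine proofs of the other two theorems of [1], and we derive the convergence of the iterates.

## II. Problem statement

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\sigma_-$ for the smallest singular value. We keep the notation of [1], except that the number of basis functions is $d$ and that measurements and noise are column vectors.

Let $b:\mathbb R^n\to\mathbb R^d$ collect the known basis functions, and put $\phi^\gamma(z):=\gamma^\top b(z)$. The unknown function is $\hat\phi=\phi^{\hat\gamma}$. A *batch* of $T$ measurements has the form
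$$y=\Phi^\top\hat\gamma+w,$$
where the columns of $\Phi\in\mathbb R^{d\times T}$ are the values of $b$ at the sample points and $w\in\mathbb R^T$ is noise.

For a symmetric block matrix $M$ with scalar block $M_{11}$ and $M_{22}<0$, let $M|M_{22}:=M_{11}-M_{12}M_{22}^{-1}M_{21}$ and
$$\mathcal Z(M):=\{x \mid M_{11}+2M_{12}x+x^\top M_{22}x\ge0\}.$$
By completing the square, this set is nonempty exactly when $M|M_{22}\ge0$, and then
$$\mathcal Z(M)=-M_{22}^{-1}M_{21}+\sqrt{M|M_{22}}\;(-M_{22})^{-1/2}\,\mathbb B. \tag{1}$$

**Assumption 1 (Noise set).** Every noise vector lies in $K:=\mathcal Z(\Pi)$, where $\Pi_{22}<0$ and $\Pi|\Pi_{22}\ge0$.

This assumption is in force throughout. By (1), $K$ is a point or a solid ellipsoid. We denote its diameter by $D$. The uniform distribution $\operatorname{Uni}(K)$ refers, as in [1], to the case of positive volume.

The parameters consistent with a batch form the set
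$$\Gamma:=\{\gamma\mid y-\Phi^\top\gamma\in K\}. \tag{2}$$
It contains $\hat\gamma$, and it is compact if $\Phi$ has full row rank. For any compact set $C\ni\hat\gamma$, define the guaranteed bounds and the *uncertainty* by
$$\phi^+(z;C):=\max_{\gamma\in C}\phi^\gamma(z),\qquad \phi^-(z;C):=\min_{\gamma\in C}\phi^\gamma(z),\qquad U:=\phi^+-\phi^-.$$
The worst-case error in a direction $c\in\mathbb R^d$ is
$$h(c;C):=\max_{\gamma\in C}c^\top(\gamma-\hat\gamma)\ge0,$$
so that
$$U(z;C)=h(b(z);C)+h(-b(z);C). \tag{3}$$

**Problem 1 (Vanishing uncertainty).** Show that $U$ tends to zero when the sets (2) from many sufficiently exciting batches with independent uniform noise are intersected, even though the sample points depend on earlier data.

## III. One-shot bounds

This section concerns a single batch with a fixed matrix $\Phi$ of full row rank.

### A. Bounds for arbitrary noise

We begin with [1, Thm. III.1], which is the textbook formula for the support function of an ellipsoid. It is not needed for the main theorem. By substitution, $\Gamma=\mathcal Z(N)$, where
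$$N:=\begin{bmatrix}1&y^\top\\0&-\Phi\end{bmatrix}\Pi\begin{bmatrix}1&y^\top\\0&-\Phi\end{bmatrix}^\top,\qquad N_{22}=\Phi\Pi_{22}\Phi^\top<0.$$

**Theorem III.1 (Explicit bounds).** *If $\Phi$ has full row rank, then*
$$\phi^\pm(z;\Gamma)=-N_{12}N_{22}^{-1}b(z)\pm\sqrt{(N|N_{22})\,b(z)^\top(-N_{22}^{-1})\,b(z)}.$$

*Proof.* The set $\Gamma$ is nonempty, so (1) applies to $N$. Now use that the extreme values of $u\mapsto q^\top u$ on $\mathbb B$ are $\pm\|q\|$. ∎

### B. Bounds for uniform noise

The key fact is that, in any prescribed direction, a single batch has a definite chance of being accurate.

**Lemma III.2 (Accuracy of one batch).** *Let $\Phi$ have full row rank with $\sigma_-(\Phi)\ge a>0$, and let $w\sim\operatorname{Uni}(K)$. For all $c\in\mathbb R^d$ and $t\in[0,1]$,*
$$\mathbb P\big(h(c;\Gamma)\le tD\|c\|/a\big)\ge t^T.$$

*Proof.* Let $v:=\Phi^\top(\Phi\Phi^\top)^{-1}c$. Then $\Phi v=c$ and $\|v\|^2=c^\top(\Phi\Phi^\top)^{-1}c\le\|c\|^2/a^2$. Let $p$ minimize $x\mapsto v^\top x$ over $K$. Neither $v$ nor $p$ depends on $w$.

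For every $\gamma\in\Gamma$, the residual $w-\Phi^\top(\gamma-\hat\gamma)$ lies in $K$. Taking its inner product with $v$ gives $v^\top w-c^\top(\gamma-\hat\gamma)\ge v^\top p$. Hence
$$h(c;\Gamma)\le v^\top(w-p)\le\|w-p\|\,\|c\|/a. \tag{4}$$

The set $p+t(K-p)$ lies in $K$ by convexity and has volume $t^T\operatorname{vol}K$. All its points are within distance $tD$ of $p$. So $\|w-p\|\le tD$ with probability at least $t^T$. ∎

## IV. Online convergence

We recall the method of [1]. Given $\mathcal F=\{f_1,\dots,f_T\}\subset\mathbb R^n$, put
$$\Phi^{\mathcal F}(z):=\begin{bmatrix}b(z+f_1)&\cdots&b(z+f_T)\end{bmatrix},\qquad \mathcal S(z):=z+\operatorname{conv}\mathcal F.$$
At step $k\ge0$, the method measures $y_k=\Phi^{\mathcal F}(z_k)^\top\hat\gamma+w_k$, forms the corresponding set $\Gamma_k$ as in (2), and updates
$$C_k:=\Gamma_0\cap\dots\cap\Gamma_k,\qquad z_{k+1}:=\operatorname*{arg\,min}_{z\in\mathcal S(z_k)}\phi^+(z;C_k). \tag{5}$$
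The point $z_0$ and the initial batch are given. For $k\ge1$, we write $m_k:=\phi^+(z_k;C_{k-1})$ for the bound that the method certifies.

**Assumption 2 (Online setting).** The origin is interior to $\operatorname{conv}\mathcal F$, the matrix $\Phi^{\mathcal F}(z)$ has full row rank for every $z$, and $\phi^\gamma$ is strictly convex for every $\gamma\in\Gamma_0$.

The next statement is [1, Thm. IV.1]. The main theorem uses it only to know that the iterates are well defined.

**Theorem IV.1 (Descent for arbitrary noise).** *Under Assumptions 1 and 2, each problem (5) is strictly convex and has a unique solution. For $k\ge1$,*
$$\inf\hat\phi\le\hat\phi(z_k)\le m_k,\qquad m_{k+1}\le m_k,$$
*and the last inequality is strict if $z_{k+1}\ne z_k$.*

*Proof.* Let $x=\lambda x'+(1-\lambda)x''$ with $x'\ne x''$ and $0<\lambda<1$. Choose $\gamma\in C_k\subseteq\Gamma_0$ attaining $\phi^+(x;C_k)$. Then
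$$\phi^+(x;C_k)<\lambda\phi^\gamma(x')+(1-\lambda)\phi^\gamma(x'')\le\lambda\phi^+(x';C_k)+(1-\lambda)\phi^+(x'';C_k).$$
So $\phi^+(\cdot;C_k)$ is finite and strictly convex on $\mathbb R^n$. It is therefore continuous and has a unique minimizer on the compact convex set $\mathcal S(z_k)$.

Since $\hat\gamma\in C_{k-1}$, we have $\hat\phi(z_k)\le m_k$. Since $z_k\in\mathcal S(z_k)$ and $C_k\subseteq C_{k-1}$, we have $m_{k+1}\le\phi^+(z_k;C_k)\le m_k$. By uniqueness, the first of these two inequalities is strict unless $z_{k+1}=z_k$. ∎

We now prove the main theorem, [1, Thm. IV.3], together with a rate.

**Theorem IV.2 (Vanishing uncertainty).** *Let Assumptions 1 and 2 hold, and let $w_1,w_2,\dots$ be independent with distribution $\operatorname{Uni}(K)$. Suppose that, for a constant $a>0$, we have $\sigma_-(\Phi^{\mathcal F}(z))\ge a$ for all $z$, or merely almost surely at all iterates $z_1,z_2,\dots$ Then, for every $z\in\mathbb R^n$, the sequence $U(z;C_k)$ is nonincreasing, and for $k\ge1$,*
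$$\mathbb E\,U(z;C_k)\le\frac{2D\,\|b(z)\|}{a\,(k+1)^{1/T}}.$$
*In particular, $\mathbb E\,U(z;C_k)\to0$.*

*Proof.* Monotonicity holds because the sets $C_k$ are nested.

Fix $c\in\mathbb R^d$ and put $L:=D\|c\|/a$. The point $z_j$ is determined by $w_1,\dots,w_{j-1}$, so Lemma III.2 applies to $\Gamma_j$ conditionally on these vectors. If $h(c;C_k)>tL$, then $h(c;\Gamma_j)>tL$ for each $j=1,\dots,k$. Conditioning successively gives
$$\mathbb P\big(h(c;C_k)>tL\big)\le(1-t^T)^k,\qquad t\in[0,1].$$
The right side vanishes at $t=1$, so
$$\mathbb E\,h(c;C_k)\le L\int_0^1(1-t^T)^k\,dt\le\frac{L}{(k+1)^{1/T}}. \tag{6}$$
For the last step, the integral equals $\mathbb E\,\xi^{1/T}$, where $\xi$ is the minimum of $k$ independent uniform variables on $[0,1]$. Jensen's inequality bounds it by $(\mathbb E\,\xi)^{1/T}=(k+1)^{-1/T}$.

Take $c=\pm b(z)$ in (6) and add, using (3). ∎

**Remark IV.3 (Probabilistic conventions).** Positivity of $a$ and independence of the noise vectors are implicit in [1]. Example 2 below shows that uniform marginals alone would not suffice.

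Measurability requires no further assumption. If $\Gamma_0$ is a point, then $C_k=\{\hat\gamma\}$ and the iterates are deterministic. Otherwise $\Gamma_0$ spans $\mathbb R^d$ by (1). Each basis function is then a linear combination of finite convex functions, so $b$ is continuous. Since $\Gamma_0$ is compact and $K$ is closed, $h(c;C_k)$ is upper semicontinuous in $(z_j,w_j)_{1\le j\le k}$. Inductively, $s\mapsto\phi^+(z_k+s;C_k)$ is a continuous function depending measurably on the noise, and its unique minimizer $z_{k+1}-z_k$ on $\operatorname{conv}\mathcal F$ is measurable. •

**Remark IV.4 (Shape of the noise set).** Lemma III.2 uses only that $K$ is compact and convex with positive volume. For ellipsoids, the exponent can be improved. Choose affine coordinates $x=(x_1,x')$ in which $p=0$ and $K=\{x\mid\|x\|^2\le2x_1\}$. The functional $v^\top(\cdot-p)$ becomes a nonnegative multiple of $x_1$.

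The map $(x_1,x')\mapsto(tx_1,\sqrt t\,x')$ sends $K$ into itself, because $t^2x_1^2+t\|x'\|^2\le t\|x\|^2\le 2tx_1$. It multiplies the functional by $t$ and volumes by $t^{(T+1)/2}$. Hence $v^\top(w-p)\le tD\|v\|$ with probability at least $t^{(T+1)/2}$. By the first inequality of (4), Theorem IV.2 holds with $2/(T+1)$ in place of $1/T$. The same exponent appears in [7], with logarithmic factors, for noise in a Euclidean ball. •

It remains to pass from uncertainty to optimality. Item (i) below is the consequence drawn in [1]. For item (ii) we use the usual convexity argument for minimization over successive neighborhoods, see e.g. [10].

**Corollary IV.5 (Convergence to the optimum).** *Under the hypotheses of Theorem IV.2:*

1. *(i) For each fixed nonempty $\mathcal S\subseteq\mathbb R^n$ on which $\hat\phi$ is bounded below, $\mathbb E\big[\inf_{\mathcal S}\phi^+(\cdot;C_k)-\inf_{\mathcal S}\hat\phi\big]\to0$.*
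2. *(ii) Almost surely, $\operatorname{diam}C_k\to0$ and $m_k\to\inf_{\mathbb R^n}\hat\phi\in[-\infty,\infty)$.*
3. *(iii) If $\hat\phi$ has a minimizer $\hat z$, then $z_k\to\hat z$ almost surely.*

*Proof.* (i) For any $x\in\mathcal S$, the difference lies between $0$ and $\hat\phi(x)-\inf_{\mathcal S}\hat\phi+U(x;C_k)$. Take expectations, let $k\to\infty$, and then take the infimum over $x$.

(ii) With $e_i$ the standard basis vectors,
$$\operatorname{diam}C_k\le\sum_{i=1}^d\big(h(e_i;C_k)+h(-e_i;C_k)\big).$$
The sum is nonincreasing and its expectation tends to zero by (6), so it tends to zero almost surely. Fix such an outcome. Then $\phi^+(x;C_k)\to\hat\phi(x)$ for every $x$.

Suppose that $\hat\phi(x)<\lim_k m_k$ for some $x$. Then there is $\eta>0$ with $\phi^+(x;C_k)\le m_k-\eta$ for all large $k$. Choose $r,R>0$ with $r\mathbb B\subseteq\operatorname{conv}\mathcal F\subseteq R\mathbb B$, and put
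$$\lambda_k:=\frac{r}{r+\|x-z_0\|+kR}\in(0,1].$$
Since $\|x-z_k\|\le\|x-z_0\|+kR$, the point $z_k+\lambda_k(x-z_k)$ lies in $\mathcal S(z_k)$. For large $k$, convexity therefore gives
$$m_{k+1}\le(1-\lambda_k)\phi^+(z_k;C_k)+\lambda_k\phi^+(x;C_k)\le m_k-\eta\lambda_k.$$
As $\sum_k\lambda_k=\infty$, this forces $m_k\to-\infty$, a contradiction. Thus $\lim_k m_k\le\inf\hat\phi$, and Theorem IV.1 gives equality.

(iii) Let $\varepsilon>0$. The function $\hat\phi$ is continuous and strictly convex, so for some $\delta>0$ it is at least $\hat\phi(\hat z)+\delta$ on the sphere $\|z-\hat z\|=\varepsilon$. By convexity, the same holds outside the sphere. Since $\hat\phi(z_k)\le m_k\to\hat\phi(\hat z)$ almost surely, the iterates eventually stay inside it. ∎

## V. Examples

**Example 1 (Excitation along the iterates).** The simulations in [1] use $\hat\phi(z)=1+\|z\|^2$ on $\mathbb R^2$, with
$$b(z)=(1,\,z^\top,\,\|z\|^2)^\top,\qquad \mathcal F=\{(0,0),(1,0),(0,1),(-1,-1)\},\qquad K=\sqrt{30}\,\mathbb B.$$
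Here $b(z+f)=A(z)b(f)$ with $A(z)$ lower triangular with unit diagonal. Thus $\det\Phi^{\mathcal F}(z)=\det\Phi^{\mathcal F}(0)=4$ for all $z$. The largest singular value is unbounded in $z$, so the smallest has no positive lower bound on $\mathbb R^2$.

Theorem IV.2 still applies, because it needs the bound only at the iterates. Fix an initial batch satisfying Assumption 2. By Theorem IV.1, the points $z_1,z_2,\dots$ stay in the fixed disc $1+\|z\|^2\le m_1$. On this disc, $\sigma_-(\Phi^{\mathcal F}(z))$ has a positive minimum $a$. For independent uniform noise, Remark IV.4 and Corollary IV.5 give
$$\mathbb E\,U(z;C_k)\le\frac{4\sqrt{30}\,\|b(z)\|}{a\,(k+1)^{2/5}},\qquad z_k\to0\ \text{ almost surely}.$$

**Example 2 (Dependent noise).** Let $n=d=1$, $b(z)=1+z^2$, $\hat\gamma=1$, $\mathcal F=\{-1,1\}$, $K=\mathbb B\subset\mathbb R^2$, $z_0=0$, and $w_0=0$. Then $\Gamma_0=\{\gamma\mid|\gamma-1|\le1/\sqrt8\}$, Assumption 2 holds, and $\sigma_-(\Phi^{\mathcal F}(z))\ge\sqrt2$ for all $z$. Every iterate equals $0$.

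Draw $w_1\sim\operatorname{Uni}(K)$ and set $w_k=w_1$ for all $k\ge1$. Each $w_k$ is uniform, but $C_k=C_1$ is almost surely a neighborhood of $\hat\gamma$. The uncertainty therefore stays constant and positive.

## VI. Conclusions

Under independent uniform noise and uniform excitation, the convergence theorem of Eising and Cortés reduces to inequality (4). The worst-case error of a batch in a given direction is at most a constant times the distance from the noise to a point of $K$ that is fixed before the noise is drawn. Repeated draws eventually make that distance small, however the sample points are chosen from past data.

The argument relies on each batch having full row rank, so it does not replace the analyses in [6], [7] under weaker excitation. It also uses only the best single batch in each direction, and we do not claim that the resulting rates are optimal.

## References

[1] J. Eising and J. Cortés, "Set-valued regression and cautious suboptimization: From noisy data to optimality," arXiv:2506.07622.

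[2] J. Eising and J. Cortés, "Cautious optimization via data informativity," arXiv:2307.10232.

[3] E.-W. Bai, H. Cho, and R. Tempo, "Convergence properties of the membership set," *Automatica*, vol. 34, no. 10, pp. 1245–1249, 1998.

[4] X. Lu, M. Cannon, and D. Koksal-Rivet, "Robust adaptive model predictive control: Performance and parameter estimation," arXiv:1911.00865.

[5] P. Hespanhol and A. Aswani, "Statistical consistency of set-membership estimator for linear systems," arXiv:1903.07552.

[6] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," in *Int. Conf. on Machine Learning*, 2024, arXiv:2309.14648.

[7] H. Xu and Y. Li, "On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets," arXiv:2406.00574.

[8] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, no. 6, pp. 997–1009, 1991.

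[9] S. Bubeck, "Convex optimization: Algorithms and complexity," *Foundations and Trends in Machine Learning*, vol. 8, no. 3–4, 2015.

[10] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," in *Advances in Neural Information Processing Systems*, 2020.
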